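# The symmetric metric delivery man problem with time windows: a compact LP bound that is attained at logarithmic speed

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the delivery man problem with arbitrary time windows and with symmetric travel times that satisfy the triangle inequality. We give a linear programming relaxation of polynomial size and a randomized rounding procedure. The procedure returns a tour that is driven $O(\log n)$ times faster, meets every window, and has expected total weighted waiting time at most the value of the relaxation. The same holds for all convex nondecreasing costs of the visiting times. For arbitrary nonnegative nondecreasing costs a factor 2 is lost. For this relaxation a speed-up of $\Omega(\log n/\log\log n)$ is necessary, even on trees.

## 1 Introduction

In the delivery man problem with time windows (DMPTW), one vehicle has to visit each customer $i$ at a time $t_i\in[e_i,l_i]$ so that the total waiting time $\sum_i(t_i-e_i)$ is minimal. In scheduling terms, this is a flow time problem on one machine with sequence-dependent setups, release dates and deadlines.

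Without setups and windows, Queyranne [14] described the polyhedron of completion times completely. Van Eijl [7] carried his inequalities over to the DMPTW, tested them computationally, and left open how strong polyhedral bounds could be obtained. A guarantee of the usual kind cannot be expected, because deciding feasibility is NP-complete already on a line [15]. We therefore measure a bound by speed augmentation [11]: how much faster must the vehicle be in order to attain it?

We show that, for symmetric travel times with the triangle inequality, a factor $O(\log n)$ suffices for an explicit relaxation of polynomial size. No window is widened, no customer is dropped, and nothing is lost in the expected objective value. In polyhedral terms, the relaxation lies between the DMPTW polyhedra for speed 1 and for speed $O(\log n)$. To our knowledge, no approximation guarantee for this objective in general metrics was known at any polylogarithmic speed.

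Earlier guarantees concern other objectives or special cases. Without windows there are constant-factor algorithms for symmetric [6, 13] and asymmetric [4] travel times. They measure waiting from time 0, and a ratio for $\sum t_i$ says nothing about $\sum(t_i-e_i)$. With arbitrary windows, one can approximate the largest number of customers that can be served [2, 16]. Frederickson and Wittman [8] serve all customers at a constant multiple of the optimal speed when the windows have comparable lengths, but they do not consider waiting. Guo et al. [9] use speed augmentation for the maximum flow time of online deliveries from a depot.

The closest results are for one machine without setups. There, total flow time is hard to approximate within $n^{1/2-\varepsilon}$ [12]. Bansal et al. [3] obtain a constant factor at constant speed, and Im et al. [10] obtain $1+\varepsilon$ at speed $1+\varepsilon$ in quasi-polynomial time.

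We borrow several ideas. Our inequalities (9) are a metric counterpart of the device in [3] that charges a job for long jobs running at its release date. Repeating a route in neighbouring periods comes from [8]. Covering windows by sampled paths is used for inventory routing in [5], and we obtain our paths from the arborescence packing theorem of [1, 13].

Section 2 states the main theorem and introduces the variables. Section 3 derives the valid inequalities, and Section 4 describes the rounding procedure. Section 5 proves the theorem and shows that the speed is nearly best possible for this relaxation.

## 2 Problem formulation

Let $V=\{1,\dots,n\}$, $n\ge2$, be the customers, let 0 be the depot, and put $N=V\cup\{0\}$. Throughout, the travel times $p_{ij}$ are nonnegative integers, are symmetric, and satisfy the triangle inequality, with $p_{ii}=0$. The release dates $e_i\ge0$ and the deadlines $l_i\ge e_i$ are integers, where $l_i=\infty$ is allowed. We set $e_0=l_0=0$. The time of return to the depot is unrestricted.

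An *$s$-tour* is a vector $t\in\mathbb R^N$ with

$$e_i\le t_i\le l_i,\qquad p_{ij}\le s\,|t_i-t_j|\qquad(i,j\in N).\tag{1}$$

By the triangle inequality, these are exactly the visiting times that a vehicle of speed $s$ can realize.

Customer $i$ has a nonnegative nondecreasing cost function $f_i$ on $[e_i,\infty)$, whose values at integers are rational and computable in polynomial time. Weighted waiting time is the case $f_i(t)=w_i(t-e_i)$ with $w_i\ge0$. Let OPT be the minimum of $\sum_{i\in V}f_i(t_i)$ over all 1-tours. An infeasible problem has value $\infty$.

**Theorem 1** *There is an absolute constant $c$ such that the following holds for symmetric travel times satisfying the triangle inequality. One can construct in polynomial time a linear program (LP), with constraints independent of the costs, whose value satisfies $\mathrm{LB}\le\mathrm{OPT}$. If (LP) is feasible, a randomized algorithm finds in expected polynomial time a $(c\log n)$-tour whose expected cost is*

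*(a) at most $\mathrm{LB}$, if all $f_i$ are convex;*

*(b) at most $2\,\mathrm{LB}$ in general.*

The windows are met with certainty. Only the bound on the cost is in expectation.

Let $P(s)\subseteq\mathbb R^V$ be the set of vectors that are componentwise at least some convex combination of $s$-tours.

**Corollary 2** *Under the same assumptions, a polyhedron $Q$ with an explicit extended formulation of polynomial size satisfies $P(1)\subseteq Q\subseteq P(c\log n)$.*

We first discretize time. Let $H$ be the least integral power of two that exceeds $\max e_i+n\max p_{ij}$, with $H\ge 1$. Call a 1-tour *normal* if its entries are integers below $H$. Keeping the order of a 1-tour and visiting each node as early as possible gives a normal tour without increasing any $t_i$.

A *dyadic interval* is an interval $I=[a_I,a_I+|I|)$, where $|I|=2^k$ for some $k\in\mathbb Z$ and $a_I$ is a multiple of $|I|$. It is *near* a time $x$ if $|a_I-x|\le4|I|$. We use two facts repeatedly:

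- At most nine dyadic intervals of a given length are near $x$.
- If $I$ is near $x$, then so is every dyadic interval containing $I$.

*Cells* are defined recursively. The interval $[0,H)$ is a cell. If a cell is longer than $1/32$ and is near some release date, then those of its halves that contain an integer are cells. There are $O(n\log 2H)$ cells, and their left endpoints are integers.

Cells that are not split are *leaves*, and their left endpoints are *labels*. Every integer in $[0,H)$ lies in exactly one leaf. A leaf is *far* if it is near no release date. Any other leaf has length $1/32$ and starts at a release date. In particular, every release date is a label.

If an integer $t\ge e_i$ lies in the leaf $J$, then

$$e_i\le a_J\le t,\qquad t-e_i\le2(a_J-e_i).\tag{2}$$

Indeed, $a_J>e_i+4|J|$ if $J$ is far, and $a_J=t$ otherwise.

For leaves $J$, cells $I$ and nodes $u,i,j\in N$ we use the following nonnegative variables. For a normal tour with a fixed visiting order, they are the indicators of these events:

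- $y_{iJ}$: node $i$ is visited in $J$;
- $z^{Iu}$: node $u$ is the first node visited in $I$;
- $v_i^{Iu}$: $z^{Iu}=1$, and $i$ is visited in $I$;
- $x_{ij}^{Iu}$ ($i\ne j$): $z^{Iu}=1$, and $i$ and $j$ are visited consecutively in $I$.

We write $F_i(\tau)=\sum_{J:\,a_J\le\tau}y_{iJ}$. The program (LP) minimizes $\sum_{i\in V}\sum_J f_i(a_J)y_{iJ}$ subject to

$$\sum_Jy_{iJ}=1,\qquad y_{iJ}=0\ \text{ unless }e_i\le a_J\le l_i\qquad(i\in N)\tag{3}$$

and the inequalities (4)–(9) below.

## 3 Valid inequalities

### 3.1 Inequalities for a single cell

The nodes visited during a cell $I$ form a path of length at most $|I|$. Let $\delta^-$ and $\delta^+$ denote the entering and leaving arcs. Every normal tour then satisfies the following, for all $I$, $u$ and $i$:

$$\sum_uz^{Iu}\le1,\qquad\sum_uv_i^{Iu}=\sum_{J\subseteq I}y_{iJ},\tag{4}$$

$$v_i^{Iu}\le z^{Iu},\qquad v_i^{Iu}=0\ \text{ if }p_{ui}>|I|,\qquad\sum_{j,k}p_{jk}x_{jk}^{Iu}\le|I|\,z^{Iu},\tag{5}$$

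$$x^{Iu}(\delta^-(i))\ge x^{Iu}(\delta^+(i)),\qquad x^{Iu}(\delta^-(S))\ge v_i^{Iu}\qquad(i\in S\subseteq N\setminus\{u\}).\tag{6}$$

The cut constraints say that $x^{Iu}$ supports a $u$–$i$ flow of value $v_i^{Iu}$. They can therefore be written in polynomial size.

We need the following theorem of Bang-Jensen, Frank and Jackson [1], in the algorithmic form of Post and Swamy [13]. Let $x$ be nonnegative rational arc weights with $x(\delta^-(i))\ge x(\delta^+(i))$ for all $i\ne u$. Then one can compute in polynomial time a distribution on arborescences rooted at $u$, not necessarily spanning, with two properties. Each arc $a$ is used with probability at most $x_a$. Each node $i\neq u$ is reached with probability at least the minimum of 1 and the least weight of a $u$–$i$ cut.

**Lemma 3** *Let a rational point satisfy (5) and (6), and let $z^{Iu}>0$. One can sample a possibly empty path of length at most $2|I|$, with all its nodes within distance $|I|$ of $u$, that contains each $i$ with probability at least $v_i^{Iu}/(2z^{Iu})$.*

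**Proof.** Apply the theorem to $x^{Iu}/z^{Iu}$. The random arborescence has expected length at most $|I|$ and contains $i$ with probability at least $v_i^{Iu}/z^{Iu}$.

Consider an arborescence of length $\ell$. Doubling and shortcutting gives a path of length at most $2\ell$ through those of its nodes that are within distance $|I|$ of $u$. Split this path into at most $1+\ell/|I|$ subpaths of length at most $2|I|$. Choose each subpath with half the probability of its arborescence. These probabilities sum to at most 1, and the remainder goes to the empty path. $\square$

### 3.2 Inequalities linking different cells

The first class says that two distant customers cannot both be served promptly. For labels $\tau\ge e_i$ and $\tau'\ge e_j$ we require

$$F_i(\tau)+F_j(\tau')\le1\quad\text{if }\ p_{ij}>|e_i-e_j|+2(\tau-e_i)+2(\tau'-e_j).\tag{7}$$

The other classes count the time scales on which the vehicle is at a proportional distance from a given node. Define

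$$R_{ij}(\Delta)=\sum\big\{z^{Iu}:\ I\text{ is near }e_j,\ \ |I|>\Delta,\ \ 20|I|\le p_{ui}\le76|I|\big\}.$$

For all $i,j\in N$ and all labels $\tau\ge e_i$ we require

$$R_{ij}(0)\le27,\tag{8}$$

$$R_{ii}(\tau-e_i)\le27\,(1-F_i(\tau)).\tag{9}$$

Inequality (9) then holds for every real $\tau\ge e_i$, as one sees by passing to the largest label that does not exceed $\tau$.

**Proposition 4** *Every normal tour satisfies (7)–(9). Consequently $\mathrm{LB}\le\mathrm{OPT}$.*

**Proof.** If $F_i(\tau)=1$, then $t_i-e_i\le2(\tau-e_i)$ by (2). Together with $p_{ij}\le|t_i-t_j|$, this gives (7).

If $z^{Iu}=1$ and $I$ is near $e_j$, then $|t_u-e_j|\le5|I|$. Suppose that $(I,u)$ and $(I',u')$ both contribute to $R_{ij}(0)$. Then

$$20|I|\le p_{ui}\le p_{uu'}+p_{u'i}\le5|I|+5|I'|+76|I'|,$$

so $|I|<8|I'|$. Hence at most three lengths occur. Each has at most nine cells near $e_j$, and each cell has at most one first node. This proves (8), and also (9) when $F_i(\tau)=0$.

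If $F_i(\tau)=1$, a pair contributing to (9) would satisfy $p_{ui}\le5|I|+2(\tau-e_i)<7|I|$, which is impossible. Finally, (2) shows that (3) holds and that the objective value is at most the cost of the tour. $\square$

## 4 A rounding procedure

Fix a rational feasible point of (LP). We regard $F_i$ as the distribution function of the visiting time of $i$. From the medians of these distributions we construct a curve of unit speed, the *guide*. We then sample excursions from the guide, give them random dates, and assemble them into one tour.

### 4.1 The guide

Let $m_i$ be the least label with $F_i(m_i)>1/2$, and put $r_i=m_i-e_i$. By (7),

$$p_{ij}\le|e_i-e_j|+2r_i+2r_j .$$

Identify node $i$ with the vector $(p_{ik})_{k\in N}$. In the maximum norm, $\|i-j\|=p_{ij}$. Following McShane's extension formula, define $\beta:\mathbb R\to\mathbb R^N$ by

$$\beta(\tau)_k=\min_{j\in N}\big(p_{jk}+2r_j+|\tau-e_j|\big).$$

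This curve is 1-Lipschitz and is integral at integer times. At $\tau=e_i$, the term $j=i$ equals $p_{ik}+2r_i$, and every term is at least $p_{jk}+p_{ij}-2r_i\ge p_{ik}-2r_i$. Therefore

$$\|i-\beta(\tau)\|\le2r_i+|\tau-e_i|.\tag{10}$$

Call a pair $(I,u)$ *active* if $\|u-\beta(a_I)\|\le66|I|$ and, unless $I$ is a far leaf, $\|u-\beta(a_I)\|\ge30|I|$. Let $\zeta_I\le1$ be the sum of $z^{Iu}$ over the active pairs with cell $I$. A time $\tau$ is *admissible* for $i$ if $\tau\ge e_i+r_i/3$.

**Lemma 5** *Let $i,j\in N$, let $\tau$ be admissible for $i$, and put $\Delta=\tau-e_i$.*

*(a) The sum of $\zeta_I$ over the cells near $e_j$ is at most 63.*

*(b) The sum of $\zeta_I$ over the cells near $e_i$ with $|I|>\Delta$ is at most $27(1-F_i(\tau))$.*

*(c) Either $\beta(a)=i$ for some label $a\in[e_i,\tau]$, or $\sum v_i^{Iu}\ge F_i(\tau)$, where the sum is over the active pairs for which $I$ meets $[e_i,\tau]$ and $|I|\le\Delta$.*

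**Proof.** A cell near a release date is not a far leaf. For an active pair $(I,u)$ with such a cell, and for any node $k$, we therefore have

$$\|k-\beta(a_I)\|\le10|I|\ \Longrightarrow\ 20|I|\le p_{uk}\le76|I|.\tag{11}$$

(a) If the sum is positive, choose an active pair $(I_0,k)$ with $I_0$ near $e_j$ and as short as possible. If $I$ is near $e_j$ and $|I|\ge16|I_0|$, then

$$\|k-\beta(a_I)\|\le66|I_0|+4|I_0|+4|I|\le10|I|.$$

By (11) and (8), these cells contribute at most $R_{kj}(0)\le27$. The four remaining lengths contribute at most 36.

(b) By (10), these cells satisfy $\|i-\beta(a_I)\|\le6\Delta+4|I|\le10|I|$. Now use (11) and (9).

(c) Assume that the first alternative fails. Let $J$ be a leaf with $a_J\in[e_i,\tau]$. Then $D=\|i-\beta(a_J)\|$ is a positive integer, and (10) gives $D\le7\Delta$ and $D<3H$. We assign a cell $I\supseteq J$ to $J$.

- If $|J|\le D/32$, take the longest cell $I\supseteq J$ with $|I|\le D/32$. It is not $[0,H)$, so $32|I|\le D<64|I|$. Also $|I|\le\Delta$.
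- Otherwise $|J|>1/32$, so $J$ is far, and we take $I=J$. Then $D<32|I|$ and $|I|<(a_J-e_i)/4\le\Delta$.

In both cases $I$ meets $[e_i,\tau]$. If $v_i^{Iu}>0$, then $p_{ui}\le|I|$, so $\|u-\beta(a_I)\|$ differs from $D$ by at most $2|I|$. Thus $(I,u)$ is active. Summing the equation in (4) over the distinct assigned cells gives at least $F_i(\tau)$. $\square$

### 4.2 Excursions

A *trial* for the cell $I$ selects the active pair $(I,u)$ with probability $z^{Iu}$, and nothing with probability $1-\zeta_I$. For a selected pair it draws a path according to Lemma 3. A nonempty path obtained in this way is an *excursion* with cell $I$. We perform

$$K=\lceil4\ln(n+1)\rceil+24$$

trials for every cell, all independently.

An excursion *suits* $(i,\tau)$ if it contains $i$, and its cell meets $[e_i,\tau]$ and has length at most $\tau-e_i$. We call $(i,\tau)$ *covered* if some excursion suits it, or if $\beta(a)=i$ for a label $a\in[e_i,\tau]$. This property is preserved when $\tau$ increases.

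Let $\mathcal G$ be the event that

- every $(i,m_i)$ is covered, and
- for every $j\in N$, at most $128K$ excursions have a cell near $e_j$.

We repeat the whole experiment until $\mathcal G$ occurs.

**Lemma 6** *We have $\Pr(\mathcal G)\ge31/32$. If $\tau$ is admissible for $i$, then*

$$\Pr\big((i,\tau)\text{ is covered}\mid\mathcal G\big)\ge\tfrac{15}{16}\big(1-e^{-12F_i(\tau)}\big).$$

**Proof.** Pairs covered by the guide need no attention. For any other $(i,\tau)$ with $\tau$ admissible, let $\mu$ be the expected number of excursions that suit it. Lemmas 3 and 5(c) give $\mu\ge KF_i(\tau)/2$. The event $\mathcal C$ that $(i,\tau)$ is covered has probability at least $1-e^{-\mu}$.

For $\tau=m_i$ we have $\mu\ge K/4$. By Lemma 5(a), the number of excursions with a cell near $e_j$ is a sum of independent indicators with mean at most $63K$. Chernoff's bound and a union bound give

$$\Pr(\text{not }\mathcal G)\le(n+1)\big(e^{1-K/4}+e^{-21K}\big)\le\tfrac1{32}.$$

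This estimate remains true when the outcome of any single trial is fixed, since each count then loses only one independent term.

A union bound over the trials that may suit $(i,\tau)$ now yields

$$\Pr(\mathcal C\text{ and not }\mathcal G)\le\tfrac1{32}\min\{1,\mu\}\le\tfrac1{16}(1-e^{-\mu}).$$

Hence $\Pr(\mathcal C\mid\mathcal G)\ge\Pr(\mathcal C\text{ and }\mathcal G)\ge\frac{15}{16}(1-e^{-\mu})$, and $\mu\ge12F_i(\tau)$. $\square$

### 4.3 Dates

A long excursion delays the customers released while it is under way. Placing it at random makes this unlikely for any given customer.

For every excursion, independently, draw a uniform point of its cell $I$. Move this point to the midpoint $a$ of the dyadic interval of length $1/64$ that contains it. Only $a$ has to be generated, which takes polynomially many random bits. The *dates* of the excursion are $a-|I|$, $a$ and $a+|I|$. They are odd multiples of $1/128$, and each is within $2|I|$ of every point of $I$.

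An excursion that suits $(i,\tau)$ has a date in $[e_i,\tau]$. Indeed, $[e_i,\tau]$ has a closed subinterval of length $|I|$ that meets $I$. This subinterval contains a point of $a+|I|\mathbb Z$ at distance less than $2|I|$ from $a$.

For a compact interval $Z$, let $\lambda(Z)$ be the sum of the cell lengths of the excursions that have a date in $Z$. An interval $W$ is *calm* if $\lambda(Z)\le2^{14}K|Z|$ for all compact intervals $Z\supseteq W$. This can be tested in polynomial time, because only intervals whose endpoints are dates or endpoints of $W$ matter.

**Lemma 7** *Fix an outcome of the trials in $\mathcal G$, and let $\tau\ge e_i$. Let $q$ be the number of excursions whose cell is near $e_i$ and longer than $\tau-e_i$. Then $[e_i,\tau]$ fails to be calm with probability at most $q/(2^{11}K)$.*

**Proof.** Call these $q$ excursions *long*, and let $Z\supseteq[e_i,\tau]$. If $|Z|=0$, then $\lambda(Z)=0$, because no date is an integer. So assume $|Z|>0$.

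Consider first an excursion that is not long and has a date in $Z$. Its cell satisfies $|I|\le|Z|$: either $|I|\le\tau-e_i$, or $I$ is not near $e_i$ and the date is more than $2|I|$ away from $e_i$. All these cells therefore lie in one interval of length $5|Z|$.

Every point lies in the cells of at most $129K$ excursions. To see this, note that the cells containing the point are nested, and at most one of them is a far leaf. The shortest of the others is near some $e_j$, so all of them are near $e_j$, and $\mathcal G$ applies. The excursions that are not long thus contribute at most $645K|Z|$ to $\lambda(Z)$.

Now let the long excursions have cell lengths $2L_1,\dots,2L_q$. Let $U_k$ be the distance from $e_i$ to the set $a'_k+2L_k\mathbb Z$, where $a'_k$ is the uniform point before it was moved. The $U_k$ are independent and uniform on $[0,L_k]$. If excursion $k$ has a date in $Z$, then $|Z|\ge1/128$ and $U_k\le|Z|+1/128\le2|Z|$.

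For $\xi>0$ put

$$M(\xi)=\sum_{k=1}^q\frac{L_k\,\mathbf 1[U_k\le\xi]}{\min\{\xi,L_k\}}.$$

The long excursions contribute at most $4|Z|\,M(2|Z|)$ to $\lambda(Z)$. Given $U_k\le\xi$, the variable $U_k$ is uniform on $[0,\min\{\xi,L_k\}]$. Hence, as $\xi$ decreases, $M(\xi)$ is a nonnegative martingale with mean $q$. By Doob's maximal inequality, $\sup M\le2^{11}K$ except with probability $q/(2^{11}K)$. When this bound holds, $\lambda(Z)\le(645+2^{13})K|Z|\le2^{14}K|Z|$ for all $Z$ simultaneously. $\square$

### 4.4 The tour

The last ingredient is deterministic. It turns bounds on the work in time intervals into a tour, without widening any window. The proof uses a Whitney decomposition of the time axis.

**Lemma 8** *For each $i\in N$, let a rational window $W_i=[e_i,\tau_i]$ and a rational point $b_i\in W_i$ be given. Suppose that, for every compact interval $Z$ containing one of the windows, we can efficiently find a path of length at most $\alpha|Z|$ through all nodes with $b_i\in Z$. Then we can efficiently find times $t_i\in W_i$ with $p_{ij}\le98\alpha|t_i-t_j|$ for all $i,j$.*

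**Proof.** Define the 1-Lipschitz function

$$\rho(x)=\min_j\max\{|x-e_j|,\,|x-\tau_j|\}.$$

The interval $[x-\rho(x),x+\rho(x)]$ always contains a window. Put $\rho_i=\rho(b_i)$. If $\rho_i=0$, set $t_i=b_i$.

Suppose $\rho_i>0$. One endpoint of $W_i$ is at distance at least $\rho_i$ from $b_i$. Let $x_i$ be the point at distance $\rho_i/4$ from $b_i$ in that direction. Then $\frac34\rho_i\le\rho(x_i)\le\frac54\rho_i$.

Let $C_i$ be the longest dyadic interval $C\ni x_i$ on which $\rho\ge5|C|$. By maximality, any two of these intervals are equal or disjoint. The dyadic interval of twice the length that contains $C_i$ has a point with $\rho<10|C_i|$, so $\rho(x_i)<12|C_i|$. It follows that

$$\rho_i/16<|C_i|\le\rho_i/4.$$

Hence $C_i\subseteq W_i$, and every point of $C_i$ is within $\rho_i/2$ of $b_i$.

Group the nodes that have the same interval $C$. The closed interval of radius $13|C|$ around the midpoint of $C$ contains a window, and it contains the points $b_i$ of the group. The group therefore lies on a path of length at most $26\alpha|C|$. Define its times by traversing this path at speed $78\alpha$ during the middle third of $C$. This proves the claim within a group.

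Let $i\ne j$ not belong to a common group, and put $d=|t_i-t_j|$. If $\rho_i>0$, then $t_j\notin C_i$, because either $t_j\in C_j$ or $\rho(t_j)=0$. Thus $d\ge|C_i|/3$. In all cases $\rho_i\le48d$, and likewise $\rho_j\le48d$. Therefore

$$|b_i-b_j|\le d+\tfrac12(\rho_i+\rho_j)\le49d.$$

The interval $[b_i-49d,b_i+49d]$ contains $b_i$, $b_j$ and a window. Hence $p_{ij}\le98\alpha d$. $\square$

**Proposition 9** *From any rational feasible point of (LP) one can sample, in expected polynomial time, an $O(\log n)$-tour $t$ such that, for every $i$,*

$$\Pr(t_i\le\tau)\ge F_i(\tau)\qquad\text{for }\tau\ge m_i,\tag{12}$$

$$\Pr(t_i\le\tau)\ge\tfrac32F_i(\tau)\qquad\text{for }e_i+r_i/3\le\tau<m_i.\tag{13}$$

**Proof.** Sample the excursions, conditioned on $\mathcal G$, and then their dates. The *candidates* for $i$ are the time $e_i+r_i/3$ and all larger labels. Let $\tau_i$ be the least candidate $\tau$ such that $(i,\tau)$ is covered and $[e_i,\tau]$ is calm.

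Such a candidate always exists, and $\tau_i\le l_i$. Indeed, the least label $\tau$ with $F_i(\tau)=1$ lies in $[m_i,l_i]$. The pair $(i,\tau)$ is covered because of $\mathcal G$. By Lemma 5(b) we have $q=0$ in Lemma 7, so $[e_i,\tau]$ is calm.

Choose $b_i\in W_i=[e_i,\tau_i]$ to be a date of an excursion containing $i$, or a label with $\beta(b_i)=i$. Let $Z$ contain one of these windows. To visit all nodes with $b_i\in Z$, follow $\beta$ over $Z$ and insert once every excursion that has a date in $Z$.

At such a date, the guide is within $2|I|+66|I|+|I|=69|I|$ of every node of the excursion. Each insertion therefore costs at most $140|I|$. After shortcutting, the path has length at most

$$|Z|+140\lambda(Z)\le(1+140\cdot2^{14}K)\,|Z|.$$

Lemma 8 now gives an $O(\log n)$-tour with $e_i\le t_i\le\tau_i$.

Since $F_i$ changes only at labels, it suffices to prove (12) and (13) for candidates $\tau$.

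If $\tau\ge m_i$, then $(i,\tau)$ is covered. Lemmas 5(b) and 6 give $\mathbb E(q\mid\mathcal G)\le\frac{32}{31}\cdot27K(1-F_i(\tau))$. By Lemma 7, $[e_i,\tau]$ fails to be calm with probability at most $1-F_i(\tau)$. This proves (12).

If $\tau<m_i$, then $F=F_i(\tau)\le\frac12$. We always have $q\le128K$. So, for every outcome of the trials in $\mathcal G$, the interval $[e_i,\tau]$ is calm with probability at least $15/16$. By Lemma 6 and concavity,

$$\Pr(t_i\le\tau)\ge\big(\tfrac{15}{16}\big)^2(1-e^{-12F})\ge\big(\tfrac{15}{16}\big)^2(1-e^{-6})\,2F\ge\tfrac32F.\qquad\square$$

## 5 Quality of the lower bound

**Proof of Theorem 1.** The program has polynomial size, and $\mathrm{LB}\le\mathrm{OPT}$ by Proposition 4. Apply Proposition 9 to a rational optimal point. Let $T_i$ be a random variable with distribution function $F_i$, so that $\mathrm{LB}=\sum_i\mathbb Ef_i(T_i)$.

(a) Let $f_i$ be convex, with right derivative $f_i'$. Then

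$$\mathbb Ef_i(T_i)-\mathbb Ef_i(t_i)=\int_{e_i}^\infty f_i'(\tau)\big(\Pr(t_i\le\tau)-F_i(\tau)\big)\,d\tau.$$

Put $\theta=e_i+r_i/3$ and $A=f_i'(\theta)F_i(\theta)$. Both $f_i'$ and $F_i$ are nonnegative and nondecreasing. Hence the integrand is at least $-A$ on $[e_i,\theta)$. By (13), it is at least $A/2$ on $[\theta,m_i)$, which is twice as long. By (12), it is nonnegative from $m_i$ on. The integral is therefore nonnegative.

(b) For all $\tau$ we have $\Pr(t_i>\tau)\le2\Pr(T_i>\tau)$. For $\tau<m_i$ the right side is at least 1, and otherwise (12) applies. Both variables take finitely many values, and on these values $f_i$ is a nonnegative combination of functions $\mathbf 1[\,\cdot>\tau]$. Hence $\mathbb Ef_i(t_i)\le2\,\mathbb Ef_i(T_i)$. $\square$

**Proof of Corollary 2.** Let $Q$ consist of the vectors $t$ for which some feasible point of (LP) satisfies $t_i\ge\sum_Ja_Jy_{iJ}$ for all $i\in V$. Proposition 4 and (2) give $P(1)\subseteq Q$.

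For a rational feasible point, the proof of (a) with $f_i(\tau)=\tau$ gives a random $(c\log n)$-tour with $\mathbb Et_i\le\sum_Ja_Jy_{iJ}$ for every $i$. The feasible vectors $y$ form a rational polytope, so convexity gives $Q\subseteq P(c\log n)$. $\square$

No rounding procedure for (LP) can improve the speed by more than a factor $O(\log\log n)$.

**Proposition 10** *For every integer $L\ge2$ there is an instance on a tree, with $n=L^{\Theta(L)}$ customers, for which (LP) is feasible but no $s$-tour with $s<L/2$ exists.*

**Proof.** Take the complete $L$-ary tree of depth $L$, with the depot at its root. Call the vertices of depth $L$ *tips* and the other vertices *internal*. An edge between depths $d-1$ and $d$ has length $h_d=(4L)^{L+1-d}$. A *branch* at a vertex of depth $d-1$ consists of an edge to a child and everything below that child. Its total length is less than $2h_d$. Let $\Gamma$ be twice the total length of the tree.

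Fix a walk of speed at most 1 that starts at the root at time 0 and never enters an edge ending in a tip. It makes one *pause* at each internal vertex, of duration $4h_d$ if the vertex has depth $d-1$. Each pause is preceded by $\Gamma+1$ time units of travel and waiting. At integer times the walk is at integer distance from the root. Let $T$ be the end of the last pause.

For each integer time in $[1,T]$ that is not interior to a pause, place a customer at the position of the walk. Its window is that single instant. We call these customers and the depot *markers*. At every tip, place a customer with window $[0,T]$. Then $n=L^{\Theta(L)}$.

Suppose $s<L/2$. All markers are at distance at least $4L$ from the tips, so tips can be visited only during pauses. During the pause at a vertex $u$ of depth $d-1$, the vehicle starts and ends at $u$ and travels less than $2Lh_d$. It therefore reaches no tip that is not below $u$, and it misses all tips of at least one branch at $u$. Descending from the root through missed branches leads to a tip that is never visited. So no $s$-tour exists.

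To obtain a feasible point of (LP), let the walk use each pause for a depth-first traversal of a uniformly random branch. Record each marker at its prescribed time, and each tip whenever it is reached. Let $y_{iJ}$ be the expected number of records of $i$ in $J$. Let $z^{Iu}$ be the probability that $u$ is the first record in $I$. A tip has $L$ ancestors, and each contributes $1/L$, so (3) holds.

A cell with $|I|\le\Gamma$ meets at most one pause, so no node is recorded twice in it. The expected indicators $v^{Iu}$ and $x^{Iu}$ then satisfy (4)–(6).

A longer cell either never contains a record, or it contains the time of a marker. In the first case all its variables are zero. In the second case $\sum_uz^{Iu}=1$, and we put $v_i^{Iu}=z^{Iu}\sum_{J\subseteq I}y_{iJ}$. For $x^{Iu}$ we take $z^{Iu}$ times the incidence vector of a path from $u$ through all nodes, of length at most $\Gamma$. Again (4)–(6) hold.

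The proof of Proposition 4 applies to every outcome of the walk. It gives (8) for all nodes, and (7) and (9) for markers. Now let $i$ be a tip. If $\tau\le\Gamma$, then $F_i(\tau)=0$, so (7) holds and (9) follows from (8). If $\tau>\Gamma$, then $\tau$ exceeds every distance. In that case (7) is not imposed, and the sum in (9) is empty. $\square$

## 6 Concluding remarks

We have shown that, for symmetric travel times with the triangle inequality, the DMPTW polyhedron has a compact description up to a logarithmic change of speed.

The result also applies to one machine with processing times $q_i$ and symmetric metric setup times $d_{ij}$, where a setup may precede the release of its job. Put $q_0=0$ and $p_{ij}=d_{ij}+(q_i+q_j)/2$ for $i\ne j$. Let $t_i$ be the midpoint of job $i$, and shrink its window by $q_i/2$ at both ends. An $s$-tour with $s\ge1$ then gives a schedule at speed $s$ in which job $i$ ends by $t_i+q_i/2$. Thus, at speed $O(\log n)$, the expected weighted flow time or weighted tardiness can be made at most its optimal value at unit speed.

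Our constants are large, and we make no claim about computational performance. Proposition 10 limits only this relaxation. We have not determined whether another polynomial method attains OPT at speed $o(\log n)$, or whether the factor 2 for nonconvex costs can be reduced.

## References

[1] J. Bang-Jensen, A. Frank, B. Jackson, Preserving and increasing local edge-connectivity in mixed graphs, *SIAM J. Discrete Math.* 8 (1995), 155–178.

[2] N. Bansal, A. Blum, S. Chawla, A. Meyerson, Approximation algorithms for deadline-TSP and vehicle routing with time-windows, *Proc. STOC* (2004), 166–174.

[3] N. Bansal, H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber, C. Stein, Non-preemptive min-sum scheduling with resource augmentation, *Proc. FOCS* (2007).

[4] J. Blauth, R. Mousavi, A constant-factor approximation for directed latency, arXiv:2512.15473.

[5] T. Bosman, N. Olver, Improved approximation algorithms for inventory problems, arXiv:1912.00101.

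[6] K. Chaudhuri, B. Godfrey, S. Rao, K. Talwar, Paths, trees, and minimum latency tours, *Proc. FOCS* (2003).

[7] C.A. van Eijl, *A polyhedral approach to the delivery man problem*, Memorandum COSOR 95-19, Eindhoven University of Technology, 1995.

[8] G.N. Frederickson, B. Wittman, Approximation algorithms for the traveling repairman and speeding deliveryman problems, arXiv:0905.4444.

[9] X. Guo, S. Li, K. Luo, Y. Zhang, Online food delivery to minimize maximum flow time, arXiv:2110.15772.

[10] S. Im, S. Li, B. Moseley, E. Torng, A dynamic programming framework for non-preemptive scheduling problems on multiple machines, *Proc. SODA* (2015).

[11] B. Kalyanasundaram, K. Pruhs, Speed is as powerful as clairvoyance, *J. ACM* 47 (2000), 617–643.

[12] H. Kellerer, T. Tautenhahn, G.J. Woeginger, Approximability and nonapproximability results for minimizing total flow time on a single machine, *SIAM J. Comput.* 28 (1999), 1155–1166.

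[13] I. Post, C. Swamy, Linear programming-based approximation algorithms for multi-vehicle minimum latency problems, *Proc. SODA* (2015).

[14] M. Queyranne, Structure of a simple scheduling polyhedron, *Math. Programming* 58 (1993), 263–285.

[15] J.N. Tsitsiklis, Special cases of traveling salesman and repairman problems with time windows, *Networks* 22 (1992), 263–282.

[16] J. Zhao, M. Xiao, Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows, arXiv:2612.20885.
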